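\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\def\hat{\widehat}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Consistency for Penalized Network Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Chen and Yang showed that penalized edge-sampling cross-validation recovers the number of communities of a stochastic block model, even when every number up to the network size is a candidate. We give a short proof of this theorem under slightly weaker hypotheses. One second-moment bound excludes all overfitted candidates, whatever estimators they use. Conditioning on the zero-filled training matrix excludes the underfitted ones, even when very few pairs are held out. Beyond textbook facts, we quote only the standard bound on the spectral norm of a random graph. The same argument yields the four companion theorems on degree-corrected, affiliation and graphon models.
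\end{abstract}

\noindent\textbf{Keywords:} Cross-validation; Selection consistency; Stochastic block models; Graphon

\section{Introduction}

An observed network can be described by random graph models of very different complexity. The stochastic block model (SBM) divides the nodes into communities, the degree-corrected block model (DCBM) adds a parameter for each node, and graphon models dispense with communities. The analyst must choose both a class and, for a block model, the number of communities.

Cross-validation (CV) addresses both choices. It was adapted to networks through node splitting \cite{CL}, edge sampling \cite{LLZ} and, recently, data fission \cite{WW}. The guarantees in these works exclude underfitting. Yang, Chen and Yang \cite{YCY} added a complexity penalty to edge sampling and excluded overfitting as well. Their central result, Theorem 1, concerns the number of communities in an SBM. Four further theorems treat the DCBM and comparisons between classes, and a bipartite version appears in \cite{YCYb}.

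The proof in \cite{YCY} is the only one we know. It divides the candidates into underfitted, mildly overfitted and heavily overfitted ones. In each range it expands the loss over the intersections of true and estimated blocks, and it imports a matrix completion theorem and an underfitting lemma from \cite{LLZ}. The DCBM requires new expansions and row-wise eigenvector perturbation bounds. Together the five proofs take some fifty pages.

This article makes three simplifications. First, we remove the validation noise once, for arbitrary estimators, by a second-moment bound. Overfitted estimators then need no analysis at all. Second, what remains of the loss is quadratic in the estimation error, so crude spectral estimates suffice for the true model. Third, the estimated labels depend on the split only through the zero-filled training matrix. Given that matrix, its zeros are still held out independently, and the underfitting bound becomes a binomial count.

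The first step belongs to the tradition of hold-out oracle inequalities; see \cite{Weg} for penalized data splitting and \cite{LL} for networks. Conditioning on a randomized training network is the principle of Bernoulli data fission \cite{Lei,AWK,WW}, which we apply to the split indicators. The pigeonhole step for underfitting goes back to \cite{CL,LLZ}, and the clustering argument is that of \cite{LR}. We prove all of these steps in the form needed.

Section 2 describes the procedure and gives a general selection criterion. Section 3 states the main theorem and its DCBM analogue. Sections 4 and 5 cover comparisons between classes, and Section 6 discusses the scope of the argument. Theorems are numbered as in \cite{YCY}. Proofs are in the Appendix, where Sections A.1--A.3 contain the whole proof of Theorem 1.

\section{Methodology}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $x\ll y$ means that $x/y\to0$ in probability. The relations $x\lesssim y$ and $x=O(y)$ mean that $x\le Cy$ and $|x|\le Cy$, respectively, with probability tending to one, for a constant $C$ free of $n$. We write $x\asymp y$ if $x\lesssim y\lesssim x$. Dependence on $n$ is usually suppressed.

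\subsection{Network Models}

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. A DCBM with $K$ communities has labels $c_i\in[K]$, communities $\cG_a=\{i:c_i=a\}$ of sizes $n_a$, and
\[
P_{ij}=\theta_i\theta_jB_{c_ic_j},\qquad \sum_{i\in\cG_a}\theta_i^2=n_a .
\]
We use this formula also for $i=j$, since no loss involves the diagonal. The SBM is the case $\theta\equiv1$. It is an affiliation model if $B$ has one value on its diagonal and one value off it. In a graphon model, $P_{ij}=f(\xi_i,\xi_j)$, and edges are independent given the latent positions $\xi_i$.

\subsection{The Penalized Cross-Validation Procedure}

Each pair $i<j$ is assigned independently to the training set $\cE$ with probability $w\in(0,1)$, and to the evaluation set $\cE^c$ with probability $q=1-w$. The pair $(j,i)$ follows $(i,j)$. Let $E$ be the indicator matrix of $\cE$, and put $Y_{ij}=E_{ij}A_{ij}$ and $N=|\cE^c|$. Candidate $m$ has a complexity $d_m>0$ and an estimator $\hat P^{(m)}$ computed from $(E,Y)$. Its penalized loss and its evaluation error are
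\[
L_m=\frac1N\sum_{(i,j)\in\cE^c}\big(A_{ij}-\hat P^{(m)}_{ij}\big)^2+d_m\lambda,
\qquad
D_m=\sum_{(i,j)\in\cE^c}\big(\hat P^{(m)}_{ij}-P_{ij}\big)^2 .
\]
The penalty $\lambda>0$ may depend on all the data. The selected candidate $\hat m$ minimizes the average of $L_m$ over a fixed number of splits. We always show that the true model is the strict minimizer in one split with probability tending to one. A union bound then gives the same for the average.

\begin{proposition}\label{prop}
Suppose $\sum_m1/d_m=O(1)$. There is a nonnegative $W=O_{\PP}(1)$ such that, for all candidates $m$ and $m^*$,
\begin{equation}\label{basic}
N(L_m-L_{m^*})\ge \tfrac12D_m-\tfrac32D_{m^*}-(d_m+d_{m^*})W+(d_m-d_{m^*})N\lambda .
\end{equation}
Consequently $\PP(\hat m=m^*)\to1$ provided that $d_{m^*}=O(1)$ and
\begin{enumerate}
\item[(a)] $1+D_{m^*}\ll N\lambda$;
\item[(b)] only boundedly many $m\neq m^*$ have $d_m<d_{m^*}+1$, and each of them has $D_m\gg N\lambda$.
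\end{enumerate}
\end{proposition}

The proposition asks nothing of the estimators attached to larger models. They need not converge, have block form, or even be bounded.

\section{Selection within a Block Model Class}

\subsection{The Number of Communities in the SBM}

The candidate set $\cK$ is any subset of $[n]$ containing $K$. Order an orthonormal eigenbasis of $Y$ by decreasing absolute eigenvalue, and let $\hat U^{(k)}$ consist of its first $k$ vectors. These are also the leading eigenvectors of the rank-$k$ truncation of $Y/w$ used in \cite{YCY}. Labels $\hat c_i\in[k]$ and centers $z_1,\dots,z_k\in\mathbb R^k$ are obtained from the objective
\begin{equation}\label{cluster}
\sum_{i=1}^n\|x_i-z_{\hat c_i}\|^p .
\end{equation}
For the SBM, $x_i=\sqrt n\,\hat U^{(k)}_{i*}$ and $p=2$, and \eqref{cluster} is minimized up to a fixed factor $1+\epsilon$. We fix any independent random seed used by the algorithm, so the labels are a function of $Y$.

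Put $\hat\cG_r=\{i:\hat c_i=r\}$. Let $\hat B_{rs}$ be the average of $A$ over $\cE\cap(\hat\cG_r\times\hat\cG_s)$, and set $\hat P^{(k)}_{ij}=\hat B_{\hat c_i\hat c_j}$. Here and below, an estimate with zero denominator is set to zero. The selected number of communities is $\hat K$.

\begin{asm}[Community sizes]\label{a1}
$K$ is fixed and $\min_an_a\ge\pi_0n$ for a constant $\pi_0>0$.
\end{asm}

\begin{asm}[Signal strength]\label{a2}
$B=\rho B_0$ for a fixed nonsingular symmetric matrix $B_0$ with entries in $[0,1]$, and $n\rho w\gtrsim\log n$.
\end{asm}

\begin{theorem}[Consistency for the SBM]\label{t1}
Let the true model be an SBM satisfying Assumptions \ref{a1} and \ref{a2}. Take $d_k=k(k+1)/2$, and suppose
\begin{equation}\label{pen1}
\frac{\rho}{nw}+\frac{\log n}{n^2q}\ll\lambda\ll\rho^2 .
\end{equation}
Then $\PP(\hat K=K)\to1$. Moreover, $n^{-2}\|\hat P^{(K)}-P\|_F^2\lesssim\rho/(nw)$, and $D_k/N\gtrsim\rho^2$ for every $k<K$.
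\end{theorem}

\begin{remark}
Theorem 1 of \cite{YCY} assumes $n\rho w^2\gtrsim\log n$, and requires the lower bounds on $\lambda$ to fail with probability $o(1/n)$. Both requirements are stronger than ours. The last sentence of Theorem \ref{t1} gives the rates called $a_{n,w}$ and $b_{n,w}$ there. As in the proof in \cite{YCY}, the first rate concerns the fit at $K$. It cannot hold for all larger candidates, since $\hat P^{(n)}=Y$.
\end{remark}

\begin{remark}
Condition \eqref{pen1} permits $N\ll n$. A union bound over labelings is then too costly, so the dependence between the labels and the evaluation set has to be handled directly. Our proof covers this range, including models in which some $P_{ij}$ equal one.
\end{remark}

\subsection{The Number of Communities in the DCBM}

For the DCBM, the labels come from spherical $k$-median clustering. That is, \eqref{cluster} is minimized with $p=1$ and $x_i=\hat U^{(k)}_{i*}/\|\hat U^{(k)}_{i*}\|$, a zero row being left as zero. With $\hat\psi_i=\sqrt n\,\|\hat U^{(k)}_{i*}\|$, the fit is
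\[
\hat P^{(k)}_{ij}=\hat\psi_i\hat\psi_j\hat B'_{\hat c_i\hat c_j},\qquad
\hat B'_{rs}=\frac{\sum_{i\in\hat\cG_r,\,j\in\hat\cG_s}Y_{ij}}{\sum_{i\in\hat\cG_r,\,j\in\hat\cG_s}E_{ij}\hat\psi_i\hat\psi_j}.
\]

\begin{asm}[Degree correction]\label{a3}
$B_0$ is positive definite with positive entries, and all $\theta_i$ lie between two positive constants.
\end{asm}

\begin{theorem}[Consistency for the DCBM]\label{t2}
Let the true model be a DCBM satisfying Assumptions \ref{a1}--\ref{a3}. Take $d_k=k(k+3)/2$, and suppose
\begin{equation}\label{pen2}
\sqrt{\frac{\rho^3}{nw}}+\frac{\log n}{n^2q}\ll\lambda\ll\rho^2 .
\end{equation}
Then $\PP(\hat K=K)\to1$. Moreover, $n^{-2}\|\hat P^{(K)}-P\|_F^2\lesssim\sqrt{\rho^3/(nw)}$, and $D_k/N\gtrsim\rho^2$ for every $k<K$. The same holds when the $k$-median objective is minimized only up to a constant factor, provided that
\begin{equation}\label{star}
\limsup_{n\to\infty}\ w\max_{i\ne j}P_{ij}<1 .
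\end{equation}
\end{theorem}

\begin{remark}
The hypotheses in \cite{YCY} give $n\rho w\gg\sqrt n$, $\lambda\gg\sqrt{\rho^3\log n/(nw)}$ and $1\gg\lambda\gg\sqrt{\log n/(n^2q)}$, so they imply ours. The $k$-median step is stated there without an approximation factor. Condition \eqref{star}, which we need only for approximate solvers, holds whenever $\rho\to0$ or $w$ stays away from one.
\end{remark}

\section{Selection across Block Model Classes}

Each comparison has two stages. The first computes $\hat K$. The second applies the procedure of Section 2.3 to two fits with $\hat K$ communities.

\subsection{The Affiliation Model versus the SBM}

Both fits use $\hat K$ and the labels of Section 3.1. Candidate 1 averages the training entries over $\{\hat c_i=\hat c_j\}$ and over $\{\hat c_i\ne\hat c_j\}$, and has complexity $2$. Candidate 2 is the SBM fit, with complexity $\hat K(\hat K+1)/2$.

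\begin{theorem}[Affiliation model versus SBM]\label{t3}
Suppose the hypotheses of Theorem \ref{t1} hold and $K\ge2$. Let $m^*=1$ if the true model is an affiliation model, and $m^*=2$ otherwise. Then $\PP\{(\hat m,\hat K)=(m^*,K)\}\to1$.
\end{theorem}

\subsection{The SBM versus the DCBM}

Both fits now use $\hat K$ and the labels of Section 3.2. Candidate 1 takes block averages and has complexity $\hat K(\hat K+1)/2$. Candidate 2 is the DCBM fit, with complexity $\hat K(\hat K+3)/2$. Let $\bar\theta_a$ be the mean of $\theta$ on $\cG_a$, and put
\[
h=\frac1{n^2}\sum_{i,j}\big(\theta_i\theta_j-\bar\theta_{c_i}\bar\theta_{c_j}\big)^2 .
\]
The heterogeneity order $a_{n,K^*}$ of \cite{YCY} is, by definition, a lower bound for $h$ up to a constant.

\begin{theorem}[SBM versus DCBM]\label{t4}
Suppose the hypotheses of Theorem \ref{t2} hold. Assume either that $\theta\equiv1$, in which case $m^*=1$, or that $\lambda\ll\rho^2h$, in which case $m^*=2$. Then $\PP\{(\hat m,\hat K)=(m^*,K)\}\to1$.
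\end{theorem}

\section{Selection between the SBM and a Graphon Model}

Here the SBM fit of Section 3.1 at $\hat K$ competes with a graphon estimator $\hat P^{(\mathrm g)}$ of complexity $d_{\mathrm g}=3\sqrt{n/\log n}$. Fix $\gamma_0>0$, and call a labeling with $k$ classes balanced if every class has at least $\gamma_0n/k$ nodes. Let $\mathcal Q$ be the set of symmetric matrices that are constant on the blocks of a balanced labeling with some $k\in\cK$. Write $K_{\max}=\max\cK$.

\begin{asm}[Graphon alternative]\label{a4}
The estimated labelings are balanced, and $K_{\max}\ll(n/\log n)^{1/4}$. There are sequences $a_n,b_n$ with
\[
\frac{\|\hat P^{(\mathrm g)}-P\|_F^2}{n^2}=O_{\PP}(a_n),\qquad
\min_{Q\in\mathcal Q}\frac{\|P-Q\|_F^2}{n^2}\gtrsim b_n,\qquad
b_n\gg\frac{a_n}{q}+\frac{\log K_{\max}}{nq}+\frac1n .
\]
\end{asm}

\begin{theorem}[SBM versus graphon]\label{t5}
Under the hypotheses of Theorem \ref{t1}, the SBM with $K$ communities is selected with probability tending to one. If instead Assumption \ref{a4} holds and $\log n/(n^2q)\ll\lambda\ll b_n/d_{\mathrm g}$, the graphon model is selected with probability tending to one.
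\end{theorem}

\begin{remark}
Each condition is immediate from those of Theorem 5 in \cite{YCY}, except $b_n\gg1/n$. That paper has $P_{ij}\le\rho$, hence $b_n\lesssim\rho^2$, and it assumes $b_n\gg\{\rho^3\log n/(w\sqrt n)\}^{1/2}$. These force $\rho\gg n^{-1/2}$ and then $b_n\gg1/n$.
\end{remark}

\section{Discussion}

The penalty prevents overfitting for a reason unrelated to network structure. On the evaluation set, any estimator can beat the true probabilities only by an amount of bounded expectation, and summability of $1/d_m$ makes this uniform over candidates. A new model class therefore requires only an upper bound on $D_m$ for the true model and lower bounds for the smaller ones.

We have kept $K$ and the number of splits fixed, as in \cite{YCY}. We make no claim about approximate $k$-median solvers when \eqref{star} fails. The graphon rate $a_n$ is a hypothesis of Theorem 5, both here and there, and we do not rederive its value for particular estimators.

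\appendix
\section{Proofs}

\subsection{Notation and Supporting Lemmas}

The hypotheses of each theorem give $n^2q\gg\log n$, so $N\asymp n^2q$. In this subsection we assume Assumptions \ref{a1} and \ref{a2}, condition \eqref{pen1}, and $\theta_i\asymp1$. Note that $\rho\lesssim1$, because the $P_{ij}$ with $i\ne j$ are probabilities. Put
\[
\eta=(n\rho w)^{-1/2}\to0 .
\]
The first terms of \eqref{pen1} and \eqref{pen2} are $\rho^2\eta^2$ and $\rho^2\eta$, so \eqref{pen2} implies \eqref{pen1}.

We quote Theorem 5.2 of \cite{LR}. \emph{Let $X$ be the adjacency matrix of a graph on $n$ nodes with independent edges. Suppose $n\max_{ij}\EE X_{ij}\le d$ and $d\ge c_0\log n$, where $c_0>0$. Then $\|X-\EE X\|\le C(c_0)\sqrt d$ with probability at least $1-1/n$.} Applying it to $Y$ and $E$, and absorbing the diagonals, gives
\begin{equation}\label{spec}
\|Y/w-P\|\lesssim n\rho\eta,\qquad \|E/w-\one\one^\top\|\lesssim n\eta .
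\end{equation}
Hence, simultaneously for all node sets $I,J$ of size $\gtrsim n$, the training average of $A$ over $I\times J$ satisfies
\begin{equation}\label{avg}
\frac{\one_I^\top Y\one_J}{\one_I^\top E\one_J}=\frac{\one_I^\top P\one_J}{|I||J|}+O(\rho\eta).
\end{equation}

Let $\Delta$ be the largest degree in the graph $\cE^c$, so that $N\le n\Delta$. Chernoff's bound gives $\Delta\lesssim nq+\log n$. Using $1/w=1+q/w$ and \eqref{pen1}, we obtain
\begin{equation}\label{deg}
n\rho^2\eta^2\Delta=\frac{\rho\Delta}{w}\lesssim\frac{nq\rho}{w}+\log n\ll N\lambda\ll N\rho^2 .
\end{equation}
In particular, any $O(n\eta^2)$ nodes meet a vanishing fraction of the evaluation pairs.

\begin{lemma}[The split given $Y$]\label{split}
Given $Y$, the pairs $i<j$ belong to $\cE^c$ independently, with probabilities $q(1-Y_{ij})/(1-wP_{ij})$. If a rectangle $F=I\times J$ is determined by $Y$ and $\sum_F(1-wP_{ij})\gtrsim n^2$, then $|F\cap\cE^c|\gtrsim N$.
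\end{lemma}

\begin{proof}
The vectors $(A_{ij},E_{ij})$, $i<j$, are independent, so the first claim is Bayes' rule. By \eqref{spec}, $\sum_F(1-Y_{ij})=\sum_F(1-wP_{ij})+O(n^2\eta)$. Thus $F$ contains $\gtrsim n^2$ distinct unordered pairs $i\ne j$ with $Y_{ij}=0$. Each is held out with conditional probability at least $q$. The number held out therefore dominates a binomial variable of mean $\gtrsim n^2q\to\infty$.
\end{proof}

Define
\[
\psi_i=\theta_i\sqrt{n/n_{c_i}}\asymp1,\qquad U_{ia}=\psi_i\one\{c_i=a\}/\sqrt n,\qquad B'_{ab}=\sqrt{n_an_b}\,B_{ab}/n .
\]
Then $U$ has orthonormal columns, $P=nUB'U^\top$, and all singular values of $B'$ are of order $\rho$.

\begin{lemma}[Clustering at the true order]\label{labels}
There is an orthogonal matrix $V$ with $\|\hat U^{(K)}-UV\|_F\lesssim\eta$. For $k=K$, after renaming the labels, the set $\cM=\{i:\hat c_i\ne c_i\}$ satisfies $|\cM|\lesssim n\eta^p$ if \eqref{cluster} is minimized up to a constant factor. It satisfies $|\cM|\lesssim n\eta^2$ if \eqref{cluster} is minimized exactly.
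\end{lemma}

\begin{proof}
Write $\hat U=\hat U^{(K)}$ and $(Y/w)\hat U=\hat U\hat\Lambda$. By \eqref{spec} and Weyl's inequality, $\|\hat\Lambda^{-1}\|\lesssim1/(n\rho)$. Hence
\[
(I-UU^\top)\hat U=(I-UU^\top)(Y/w-P)\hat U\hat\Lambda^{-1}
\]
has norm $O(\eta)$. The singular values of $U^\top\hat U$ are then $1-O(\eta^2)$, and we take $V$ to be its orthogonal polar factor.

Put $v_a=\sqrt{n/n_a}\,V_{a*}$ in the setting of Section 3.1, and $v_a=V_{a*}$ in that of Section 3.2. These points are at least $\sqrt2$ apart, and $\sum_i\|x_i-v_{c_i}\|^2\lesssim n\eta^2$. For normalized rows this uses
\begin{equation}\label{norm}
\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\| .
\end{equation}
Approximate optimality and the triangle inequality give
\[
\sum_i\|z_{\hat c_i}-v_{c_i}\|^p\lesssim\sum_i\|x_i-v_{c_i}\|^p\lesssim n\eta^p .
\]
Since $n_a\gtrsim n$, each $v_a$ has a center within $O(\eta)$. These $K$ centers are distinct, and we name them $z_a$. Every $i\in\cM$ contributes at least $1$ to the left side, so $|\cM|\lesssim n\eta^p$. An exact minimizer assigns each point to a nearest center. Then $i\in\cM$ forces $\|x_i-v_{c_i}\|\ge1/2$, so $|\cM|\lesssim n\eta^2$.
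\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Put $\ell_0=\sum_{\cE^c}(A_{ij}-P_{ij})^2$ and $Z_m=\sum_{\cE^c}(A_{ij}-P_{ij})(\hat P^{(m)}_{ij}-P_{ij})$. Expanding the square gives
\[
NL_m=\ell_0+D_m-2Z_m+d_mN\lambda .
\]
Given $(E,Y)$ and $P$, the held-out variables $A_{ij}-P_{ij}$, $i<j$, are independent and centered, with variance at most $1/4$. Each occurs twice in $Z_m$, so the conditional mean of $Z_m^2$ is at most $D_m/2$. Thus $W_m=2Z_m^2/D_m$, taken to be zero if $D_m=0$, has mean at most one. By Markov's inequality, $W=\sum_mW_m/d_m=O_{\PP}(1)$. The arithmetic--geometric mean inequality gives, for every $m$,
\[
2|Z_m|\le\tfrac12D_m+W_m\le\tfrac12D_m+d_mW .
\]
This proves \eqref{basic}.

If $d_m\ge d_{m^*}+1$, the right side of \eqref{basic} is at least
\[
(d_m-d_{m^*})\big\{N\lambda-(2d_{m^*}+1)W-\tfrac32D_{m^*}\big\}.
\]
The expression in braces does not depend on $m$, and by (a) it is positive with probability tending to one. For each of the boundedly many other competitors, the right side is at least $D_m/2-O_{\PP}(N\lambda)$. By (b), this too is positive with probability tending to one. \qed

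\subsection{Proof of Theorem \ref{t1}}

We have $\sum_k1/d_k\le2$, and $d_k\ge d_K+1$ for all $k>K$. Also $N\lambda\gg1$. By Proposition \ref{prop}, consistency follows once $D_K\ll N\lambda$ and $D_k\gtrsim N\rho^2$ for $k<K$.

\medskip\noindent\textbf{Step 1: $k=K$.}
By Lemma \ref{labels}, $|\cM|\lesssim n\eta^2$. On $\hat\cG_a\times\hat\cG_b$, all but $O(n|\cM|)$ entries of $P$ equal $B_{ab}$. So \eqref{avg} gives $\hat B_{ab}=B_{ab}+O(\rho\eta)$, and, uniformly in $i,j$,
\begin{equation}\label{point}
|\hat P^{(K)}_{ij}-P_{ij}|\lesssim\rho\big(\eta+\one\{i\in\cM\text{ or }j\in\cM\}\big).
\end{equation}
Squaring, summing over $\cE^c$ and using \eqref{deg}, we get
\[
D_K\lesssim\rho^2(N\eta^2+|\cM|\Delta)\lesssim n\rho^2\eta^2\Delta\ll N\lambda .
\]
Summing over all pairs instead gives the stated Frobenius rate $\rho^2\eta^2$.

\medskip\noindent\textbf{Step 2: $k<K$.}
We look for a large rectangle on which the fit is too high. There $P$ is bounded away from one, so Lemma \ref{split} will apply. All choices are made by a fixed rule from the labels, and so are determined by $Y$.

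Call $C_{ar}=\cG_a\cap\hat\cG_r$ a cell, and call it large if $|C_{ar}|\ge\pi_0n/K$. Every community contains a large cell. Since $k<K$, there are large cells $C_{ar}$ and $C_{a'r}$ with $a\ne a'$. Since $B_0$ is nonsingular, $B_{0,ab}\ne B_{0,a'b}$ for some $b$. Choose a large cell $C_{bs}$.

On the fitted block $H=\hat\cG_r\times\hat\cG_s$, the matrix $P$ takes the values $B_{ab}$ and $B_{a'b}$ on $\gtrsim n^2$ entries each. Its average $\mu$ over $H$ therefore satisfies
\[
\sum_H(\mu-P_{ij})_+=\tfrac12\sum_H|\mu-P_{ij}|\gtrsim n^2\rho .
\]
Now $H$ is a union of $K^2$ products of cells, and $P$ is constant on each. One such product $F$, on which $P=\nu$ say, has $|F|(\mu-\nu)\ge\kappa n^2\rho$ for a constant $\kappa>0$. As $|F|\le n^2$ and $0\le\nu\le\mu\le\min(\rho,1)$, it follows that
\[
|F|\ge\kappa n^2,\qquad \mu-\nu\ge\kappa\rho,\qquad \nu\le(1-\kappa)\mu\le1-\kappa .
\]
Lemma \ref{split} gives $|F\cap\cE^c|\gtrsim N$. By \eqref{avg}, the fitted value on $F$ is $\mu+O(\rho\eta)$. Hence $D_k\gtrsim N\rho^2$. \qed

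\subsection{Proof of Theorem \ref{t2}}

As before, it suffices to bound $D_k$ for $k\le K$. For such $k$ we have $\|\hat\psi\|^2=nk\lesssim n$, so \eqref{spec} gives
\begin{equation}\label{ratio}
\hat B'_{rs}=\frac{\sum_{\hat\cG_r\times\hat\cG_s}P_{ij}+O(n^2\rho\eta)}
{\big(\sum_{\hat\cG_r}\hat\psi_i\big)\big(\sum_{\hat\cG_s}\hat\psi_j\big)+O(n^2\eta)} .
\end{equation}

\medskip\noindent\textbf{Step 1: $k=K$.}
Put $e=\hat\psi-\psi$. Lemma \ref{labels} gives $\|e\|^2\lesssim n\eta^2$ and $|\cM|\lesssim n\eta$. Thus $\sum_{\hat\cG_a}\hat\psi_i=\sum_{\cG_a}\psi_i+O(n\eta)$. Since $P_{ij}=\psi_i\psi_jB'_{c_ic_j}$, formula \eqref{ratio} yields $\hat B'_{ab}=B'_{ab}+O(\rho\eta)$, and so
\[
|\hat P^{(K)}_{ij}-P_{ij}|\lesssim\rho\big(\eta+|e_i|+|e_j|+|e_ie_j|+\one\{i\in\cM\text{ or }j\in\cM\}\big).
\]
Summing squares over all pairs gives the Frobenius rate $\rho^2\eta$. Summing over $\cE^c$ gives
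\[
D_K\lesssim n\rho^2\eta^2\Delta+\rho^2\|e\|^4+\rho^2N_{\cM},
\]
where $N_{\cM}$ counts the evaluation pairs meeting $\cM$. The second term is $\lesssim w^{-2}\le2+2q^2/w^2\lesssim1+nq\rho/w$. So the first two terms are $\ll N\lambda$ by \eqref{deg}.

For exact clustering, $N_{\cM}\le2|\cM|\Delta\lesssim n\eta^2\Delta$. For approximate clustering under \eqref{star}, Lemma \ref{split} gives $\EE(N_{\cM}\mid Y)\lesssim nq|\cM|\lesssim n^2q\eta$. By \eqref{deg} in the first case and \eqref{pen2} in the second,
\begin{equation}\label{NM}
\rho^2N_{\cM}\ll N\lambda .
\end{equation}
Hence $D_K\ll N\lambda$.

\medskip\noindent\textbf{Step 2: $k<K$, under \eqref{star}.}
Take large cells $I=C_{ar}$ and $J=C_{br}$ with $a\ne b$. Put $\beta=\hat B'_{rr}\ge0$ and $u_i=\hat\psi_i/\theta_i$. For $i,j\in I\cup J$ the fit is $\theta_i\theta_j\beta u_iu_j$. Let $\mu$ and $\nu$ be medians of $u$ on $I$ and $J$. Let $I^-,J^-$ be the subsets where $u$ is at most its median, and $I^+,J^+$ those where it is at least its median.

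We have $(\beta\mu^2)(\beta\nu^2)=(\beta\mu\nu)^2$, whereas $B_{0,aa}B_{0,bb}>B_{0,ab}^2$. Hence one of
\[
B_{aa}-\beta\mu^2,\qquad B_{bb}-\beta\nu^2,\qquad \beta\mu\nu-B_{ab}
\]
is $\gtrsim\rho$. Accordingly, $|\hat P^{(k)}_{ij}-P_{ij}|\gtrsim\rho$ throughout $I^-\times I^-$, $J^-\times J^-$ or $I^+\times J^+$. All three rectangles are determined by $Y$ and have size $\gtrsim n^2$. By \eqref{star} and Lemma \ref{split}, each contains $\gtrsim N$ evaluation pairs. Thus $D_k\gtrsim N\rho^2$.

\medskip\noindent\textbf{Step 3: $k<K$, exact clustering.}
This step serves only to remove \eqref{star}. Write the first $k$ coordinates of $V_{b*}$ as $s_bv_b$, where now $v_b\in\mathbb R^k$ is a unit vector and $0\le s_b\le1$.

We first show that $s_b\gtrsim1$, using the Perron--Frobenius theorem as in \cite{Jin,YCY}. By \eqref{spec}, Lemma \ref{labels} and positive definiteness, the first column $y$ of $V$ satisfies $y^\top B'y=\|B'\|+O(\rho\eta)$. The matrices $B'/\rho$ lie in a compact set of matrices with positive entries. Any limit point of such vectors $y$ is a leading eigenvector of one of these matrices, and so has no zero coordinate. Therefore $s_b\ge|y_b|\gtrsim1$. Lemma \ref{labels} and \eqref{norm} now give
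\begin{equation}\label{trunc}
\sum_i\|x_i-v_{c_i}\|^2+\sum_i(\hat\psi_i-s_{c_i}\psi_i)^2\lesssim n\eta^2 .
\end{equation}

Let $r$ be a label shared by two large cells. We claim that some community $\cG_a$ has all but $O(n\eta^2)$ of its nodes labeled $r$. This is trivial for $k=1$. Otherwise put
\[
\delta_b=\min_{t\ne r}\|v_b-z_t\|,\qquad \gamma=\max_b\big(\delta_b-\|v_b-z_r\|\big)_+ .
\]
Choose a unit vector $u\in\mathbb R^k$ orthogonal to the $k-1$ centers $z_t$, $t\ne r$. Since $\sum_bs_b^2\langle v_b,u\rangle^2=1$, some $b$ has $\delta_b\ge|\langle v_b,u\rangle|\ge K^{-1/2}$. By \eqref{trunc}, replacing $z_r$ by this $v_b$ and reassigning the points raises the objective by at most $n\gamma-\pi_0nK^{-1/2}+O(n\eta)$. Optimality forces $\gamma\gtrsim1$. If $a$ attains $\gamma$, every $i\in\cG_a$ with $\|x_i-v_a\|<\gamma/2$ is labeled $r$. The claim follows from \eqref{trunc}.

Put $\alpha_b=n^{-1}\sum_{C_{br}}\psi_i$ and $\beta=\hat B'_{rr}$. Both $\alpha_a$ and at least one other coordinate of $\alpha$ are $\gtrsim1$. By \eqref{ratio} and \eqref{trunc}, $\beta(s^\top\alpha)^2=\alpha^\top B'\alpha+O(\rho\eta)$, and in particular $\beta\lesssim\rho$. Let $\zeta=\max_b\alpha_b|B'_{ab}-\beta s_as_b|$. Then $B'_{aa}=\beta s_a^2+O(\zeta)$ and $(B'\alpha)_a=\beta s_a\,s^\top\alpha+O(\zeta)$. Therefore
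\[
\rho^2\lesssim\lambda_{\min}(B')^2\sum_{b\ne a}\alpha_b^2\le B'_{aa}\,\alpha^\top B'\alpha-(B'\alpha)_a^2\lesssim\rho\zeta+\rho^2\eta .
\]
The middle inequality compares two Gram determinants of $\alpha$ and the $a$th coordinate vector, one Euclidean and one for the inner product $B'$. We conclude that some $b$ has $\alpha_b\gtrsim1$ and $|B'_{ab}-\beta s_as_b|\gtrsim\rho$.

Let $F=\cG_a\times\cG_a$ if $b=a$, and $F=\cG_a\times C_{br}$ otherwise. By the claim and \eqref{trunc}, $|\hat P^{(k)}_{ij}-P_{ij}|\gtrsim\rho$ on $F$, except at pairs meeting a set of $O(n\eta^2)$ nodes. In view of \eqref{deg}, it remains to show that each of the boundedly many possible $F$ contains $\gtrsim N$ evaluation pairs.

This is clear for the nonrandom sets $\cG_a\times\cG_a$. For $b\ne a$, positive definiteness gives $P_{ij}\le(1-\kappa)\sqrt{P_{ii}P_{jj}}$ on $F$, for a constant $\kappa>0$. At most one node per community has $P_{ii}>1$, because $P_{ii}P_{i'i'}=P_{ii'}^2\le1$ for distinct nodes $i,i'$ of one community. So $\sum_F(1-wP_{ij})\gtrsim n^2$, and Lemma \ref{split} applies. \qed

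\subsection{Proof of Theorem \ref{t3}}

With probability tending to one, $\hat K=K$, and the second stage then coincides with the comparison run at the fixed value $K$. We analyze that comparison, here and in the next proof. The complexities differ by $K(K+1)/2-2\ge1$.

Suppose $m^*=1$. The two affiliation estimates are weighted averages of the diagonal and of the off-diagonal entries of $\hat B$. They are therefore within $O(\rho\eta)$ of their targets. So \eqref{point} holds for candidate 1, and $D_1\ll N\lambda$.

Suppose $m^*=2$. We already know that $D_2\ll N\lambda$. Two diagonal entries of $B_0$ differ, or two off-diagonal entries do. Candidate 1 fits the two corresponding true blocks by one number, except at pairs meeting $\cM$. It thus errs by $\gtrsim\rho$ on one of them, outside those pairs. Each true block contains $\gtrsim N$ evaluation pairs, so \eqref{deg} gives $D_1\gtrsim N\rho^2\gg N\lambda$. Proposition \ref{prop} applies in both cases. \qed

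\subsection{Proof of Theorem \ref{t4}}

The complexities differ by $K\ge1$, and $D_2\ll N\lambda$ by Section A.4. Let $\bar P_{ij}=\bar\theta_{c_i}\bar\theta_{c_j}B_{c_ic_j}$ be the average of $P$ over the true block of $(i,j)$. Since $|\cM|\lesssim n\eta$, the argument for \eqref{point} gives the same bound for $|\hat P^{(1)}_{ij}-\bar P_{ij}|$, where $\hat P^{(1)}$ is candidate 1. By \eqref{pen2} and \eqref{NM},
\[
\sum_{\cE^c}\big(\hat P^{(1)}_{ij}-\bar P_{ij}\big)^2\lesssim\rho^2(N\eta^2+N_{\cM})\ll N\lambda .
\]
If $m^*=1$, then $\bar P=P$, and so $D_1\ll N\lambda$.

If $m^*=2$, then $h\gg\eta\gtrsim n^{-1/2}$, so the diagonal terms in $h$ are negligible. The sum $X=\sum_{\cE^c}(P_{ij}-\bar P_{ij})^2$ has mean $\gtrsim n^2q\rho^2h\gg N\lambda\gg1$, and its variance is at most a constant times its mean. Chebyshev's inequality and the triangle inequality give $D_1\gtrsim N\rho^2h\gg N\lambda$. Proposition \ref{prop} applies in both cases. \qed

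\subsection{Proof of Theorem \ref{t5}}

If the true model is an SBM, then $\PP(\hat K=K)\to1$, $D_K\ll N\lambda$, and $d_{\mathrm g}\ge d_K+1$ for large $n$. Proposition \ref{prop} gives the first claim.

For the second, put $\tau=n^2qb_n$. The hypotheses give
\[
\tau\gg n\log K_{\max},\qquad \tau\gg d_{\mathrm g}N\lambda\gg d_{\mathrm g}\log n\gg K_{\max}^2\log n .
\]
We use a union bound over labelings, as in \cite{YCY}, and extend it to the fitted values. At most $K_{\max}^n(n+1)^{K_{\max}^2}=e^{o(\tau)}$ matrices $Q\in\mathcal Q$ have all their entries in $\{0,1/n,\dots,1\}$. For each of them, given $P$,
\[
X_Q=\sum_{i<j}(1-E_{ij})(P_{ij}-Q_{ij})^2
\]
is a sum of independent variables in $[0,1]$. Its mean is at least $q(\|P-Q\|_F^2-n)/2\gtrsim\tau$. Chernoff's bound $\PP(X_Q\le\EE X_Q/2)\le e^{-\EE X_Q/8}$ then gives $X_Q\gtrsim\tau$ for all these $Q$ simultaneously.

Every SBM fit is within Frobenius distance $1$ of such a $Q$, so $\min_{k\in\cK}D_k\gtrsim\tau$. On the other hand, $D_{\mathrm g}\le\|\hat P^{(\mathrm g)}-P\|_F^2=O_{\PP}(n^2a_n)\ll\tau$. Apply \eqref{basic} to all the SBM fits and the graphon fit, with $m^*=\mathrm g$. As $d_k\le d_{\mathrm g}$ for large $n$,
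\[
\min_{k\in\cK}N(L_k-L_{\mathrm g})\ge\tfrac12\min_{k\in\cK}D_k-\tfrac32D_{\mathrm g}-2d_{\mathrm g}W-d_{\mathrm g}N\lambda\gtrsim\tau .
\]
The graphon fit is therefore selected with probability tending to one, whatever the value of $\hat K$. \qed

\end{document}
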